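# A Short Proof of the Class-Conditional PAC-Bayes Bound for Failure Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the *class-conditional* PAC-Bayes bound with which Farid, Snyder, Ren and Majumdar certify failure predictors for vision-based robots. Their proof combines Bernstein's inequality, the McAllester–Maurer theorem and a union bound. We give a short, self-contained proof that uses none of these. The generalization gap of a class cannot exceed the probability of that class, and the class probabilities sum to one, so a single application of Markov's inequality controls all classes. A two-point covariance identity then finishes the argument. We obtain (1) the original theorem, for every posterior and with a smaller regularizer, and (2) the accompanying guarantees on false positive and false negative rates.

## I. Introduction

How much probability theory is needed to certify a robot's failure predictor? When failures are rare, a small misclassification error says little, since a predictor that never raises an alarm achieves it. A useful certificate must weight false alarms and missed failures separately. The natural weights involve the class proportions, which are estimated from the same data that train the predictor.

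Farid et al. [1, Theorem 3] give such a certificate. They bound the class proportions from below by inverting Bernstein's inequality, build a weighted loss from these bounds, and apply a PAC-Bayes theorem to that loss. Two steps of this route need care. The weighted loss depends on the sample, whereas the PAC-Bayes theorem concerns a fixed loss. The last step also takes the empirical error to be at most $1/2$, which does not hold for every posterior.

**Statement of contributions.** We prove the theorem of [1] in two steps that avoid both issues. First, one exponential moment bounds the errors of both classes *before any weights are chosen* (Theorem 1). Second, an algebraic identity inserts the weights (Theorem 2). Besides the inequalities of Markov and Jensen, we use only Hoeffding's lemma and the change-of-measure inequality, and we include their short proofs. The regularizer $b+C_\lambda R$ of [1], defined in Sec. III, improves to $b/(2C_\lambda)+R$, where $C_\lambda\ge1$.

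## II. Related Work

**Class-Conditional Guarantees.** The closest work is [1], which contains the only earlier proof of the theorem that we know. Conditioning on the labels is an established way to handle random class counts [2], and Morvant et al. [3] give PAC-Bayes bounds for confusion matrices in terms of those counts. Work on subgroup risks applies a PAC-Bayes theorem within each group and then takes a union bound [4, 5, 6]. Adams et al. [7] control several error types at once through the divergence between their empirical and true distributions. We borrow the conditioning device for Corollary 1(a).

**PAC-Bayes Theory.** The supervised learning bound invoked in [1] is McAllester's [8], with the constant of Maurer [9]. Its usual proof evaluates a binomial exponential moment, estimates it by Stirling's formula and a Riemann sum, and applies Pinsker's inequality. We do not assume this bound. It is the one-class case of our argument.

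**Method of Mixtures.** Integrating an exponential moment over its parameter is a classical idea [10]. Chugg et al. [11] combine it systematically with change of measure, and one of their bounds uses a Gaussian mixture. Our proof follows that pattern. The additional observation is that the parameter for each class need only range over an interval whose length is the probability of that class. The mixture over all classes then has total mass one.

## III. Problem Formulation

### A. Notation

We write $P$ for a prior over predictors, fixed before the sample is drawn, and $Q$ for a posterior. These are $\mathcal D_{\mathcal F,0}$ and $\mathcal D_{\mathcal F}$ in [1]. For a function $g$ of the predictor, $g(Q)$ means $\mathbb E_{f\sim Q}\,g(f)$. All functions are assumed jointly measurable. Given a sample size $N$ and $\delta\in(0,1)$, set

$$
L=\log\frac2\delta,\qquad R=R(Q)=\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/\delta)}{2N}}.
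$$

Sums over $i$ run over the classes $\{0,1\}$. For $\lambda\in[0,1]$, put $\lambda_0=\lambda$ and $\lambda_1=1-\lambda$.

### B. Problem Setting

**Environments and Predictors.** The sample $S=(E_1,\dots,E_N)$ consists of i.i.d. environments from an unknown distribution $\mathcal D_{\mathcal E}$. A fixed policy either succeeds in $E$, giving the label $y(E)=0$, or fails, giving $y(E)=1$. A predictor $f$ outputs $\hat y_t\in\{0,1\}$ along the rollout and incurs the error

$$
\ell(f,E)=\mathbb 1\Big[\max_{t<T_{\rm fail}}\hat y_t\ne y(E)\Big].
$$

Here $T_{\rm fail}$ is the time of failure, or one step past the horizon if there is none. We use only that $\ell\in[0,1]$ and that $y$ does not depend on $f$.

Let $p_i$ and $\hat p_i$ be the true and empirical proportions of class $i$. The true and empirical *joint errors* are

$$
m_i(f)=\mathbb E_E\big[\ell(f,E)\,\mathbb 1[y(E)=i]\big],\qquad
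\hat m_i(f)=\frac1N\sum_{j=1}^N\ell(f,E_j)\,\mathbb 1[y(E_j)=i].
$$

The *conditional errors* are $e_i=m_i/p_i$ and $\hat e_i=\hat m_i/\hat p_i$. Thus $e_0$ is the false positive rate (FPR) and $e_1$ is the false negative rate (FNR).

The bound of [1] is vacuous if a class is absent from $S$, because its regularizer is then infinite. All weighted bounds below therefore concern samples containing both labels, and we may assume $N\ge2$ and $p_0,p_1>0$.

**Class Weights.** Given lower estimates $\underline p_0,\underline p_1>0$ of the class proportions, define

$$
\underline p=\min_i\underline p_i,\qquad
\rho_i=\frac{\hat p_i}{\underline p_i},\qquad
C_\lambda=\sum_i\frac{\lambda_i}{\underline p_i},\qquad
b=\frac53\sqrt{\frac{(1-\underline p)L}{N\underline p}}.
$$

Appendix A of [1] describes $\underline p_i$ in two ways: as the lower endpoint of a Bernstein interval, and by a multiplicative correction of $\hat p_i$. These amount, respectively, to

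$$
\rho_i-1=\frac{10}3\sqrt{\frac{(1-\underline p_i)L}{N\underline p_i}}
\qquad\text{and}\qquad
\rho_i-1=\frac53\sqrt{\frac{2L}{N\underline p_i}}. \tag{1}
$$

Both right-hand sides decrease in $\underline p_i$. Also $\underline p\le\min_i\hat p_i\le1/2$, so $2\le4(1-\underline p)$. Either choice therefore satisfies

$$
1\le\rho_i\le1+2b\qquad(i=0,1). \tag{2}
$$

This deterministic property is all we need. In particular, we never use the event $\underline p_i\le p_i$.

**Goal.** The expectation of the weighted cost of [1, Eq. (12)], and the empirical cost of [1, Eq. (11)], are

$$
\tilde C(Q)=\frac1{C_\lambda}\sum_i\frac{\lambda_i}{\underline p_i}\,m_i(Q),\qquad
\hat C_S(Q)=\sum_i\lambda_i\,\hat e_i(Q).
$$

We want to prove [1, Theorem 3]: with probability at least $1-\delta$, every posterior $Q$ satisfies

$$
\tilde C(Q)\le\hat C_S(Q)+R_\lambda,\qquad R_\lambda=b+C_\lambda R. \tag{3}
$$

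## IV. Error Bounds from a Single Exponential Moment

We first recall two elementary facts. We then bound the joint errors, and finally introduce the weights.

### A. Two Elementary Inequalities

*Hoeffding's lemma* [12] states that, for a random variable $X\in[0,1]$ and $s\in\mathbb R$,

$$
\mathbb E\,e^{s(\mathbb EX-X)}\le e^{s^2/8}. \tag{4}
$$

Indeed, the logarithm of the left side vanishes at $s=0$, as does its derivative. Its second derivative is the variance of $X$ under a tilted law, and so is at most $1/4$.

The *change-of-measure inequality* [13] states that, for bounded $g$ and $\mathrm{KL}(Q\|P)<\infty$,

$$
\mathbb E_{f\sim P}\,e^{g(f)}\ge e^{g(Q)-\mathrm{KL}(Q\|P)}. \tag{5}
$$

The left side is at least $\mathbb E_Q\exp\big(g-\log\frac{dQ}{dP}\big)$, so (5) follows from Jensen's inequality.

### B. Bound on the Joint Errors

**Theorem 1 (Simultaneous Bound for Both Classes).** *Let $N\ge2$, and let $E_1,\dots,E_N$ be independent, not necessarily with the same distribution. Put $\Delta_i(f)=\mathbb E_S[\hat m_i(f)]-\hat m_i(f)$. With probability at least $1-\delta$,*

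$$
\Delta_i(Q)\le R(Q)\qquad\text{for both classes } i \text{ and all posteriors } Q.
$$

*Proof.* Let $q_i=\mathbb E_S\,\hat p_i$. Then $q_0+q_1=1$, and $\Delta_i\le q_i$ because $0\le\hat m_i\le\hat p_i$. Define

$$
W=\sum_i\int_0^{q_i}\mathbb E_{f\sim P}\,e^{4Nt\Delta_i(f)-2Nt^2}\,dt.
$$

By independence and (4) with $s=4t$, each exponential has expectation at most $1$ over $S$. Hence $\mathbb E_SW\le q_0+q_1=1$. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$.

It remains to show that any violation forces $W>1/\delta$. Suppose $\Delta_i(Q)>R$ for some $i$ and $Q$. Then $K=\mathrm{KL}(Q\|P)$ is finite and $R<q_i$. Keep only the part $[0,R]$ of the $i$-th integral, apply (5), and complete the square:

$$
W\ge\int_0^Re^{4NtR-2Nt^2-K}\,dt
=e^{2NR^2-K}\int_0^Re^{-2N(R-t)^2}\,dt
=\frac{\sqrt2}{\delta}\int_0^{\sqrt{2N}R}e^{-u^2}\,du.
$$

The last step uses $e^{2NR^2-K}=2\sqrt N/\delta$. Since $2\sqrt2>e$, we have $2NR^2\ge\log(2\sqrt2)>1$. Jensen's inequality gives $\int_0^1e^{-u^2}du\ge e^{-1/3}$. Therefore $W\ge\sqrt2\,e^{-1/3}/\delta>1/\delta$, again because $2\sqrt2>e$. ∎

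**Remark.** The same proof works for any finite number of classes, with no change in $R$. With one class it gives the McAllester–Maurer bound, and hence Theorems 1 and 2 of [1], for $N\ge2$.

### C. Motivating the Use of the Normalization

For i.i.d. environments, Theorem 1 says that $m_i(Q)\le\hat m_i(Q)+R$. Multiplying by $\lambda_i/\underline p_i$ and summing gives

$$
C_\lambda\tilde C(Q)\le\sum_i\lambda_i\rho_i\,\hat e_i(Q)+C_\lambda R. \tag{6}
$$

The event in Theorem 1 does not involve the weights, so they may depend on the sample.

One could now replace each $\rho_i$ by $1+2b$, which is essentially what [1] does. This adds $2b\,\hat C_S$ to the empirical cost, and that is at most $b$ only when $\hat C_S\le1/2$. The obstruction is real: for a predictor that always raises an alarm, the *unnormalized* cost $C_\lambda\tilde C$ can exceed $\hat C_S+R_\lambda$ with probability tending to one (Appendix B).

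However, (3) concerns the normalized cost. Division by $C_\lambda$ absorbs any inflation common to the two classes, so only the difference $\rho_0-\rho_1$ needs to be paid for.

### D. Bound on the Class-Conditional Error

**Theorem 2 (Class-Conditional PAC-Bayes Bound).** *Fix $\delta\in(0,1)$ and a prior $P$. With probability at least $1-\delta$ over $S\sim\mathcal D_{\mathcal E}^N$,*

$$
\tilde C(Q)\;\le\;\hat C_S(Q)+\frac{b}{2C_\lambda}+R\;\le\;\hat C_S(Q)+R_\lambda \tag{7}
$$

*simultaneously for all posteriors $Q$, all $\lambda\in[0,1]$, and all $\underline p_0,\underline p_1$ satisfying (2). In particular, (3) holds.*

*Proof.* The sum in (6) is a product of means plus a covariance. The product is at most $C_\lambda\hat C_S(Q)$, and the covariance is at most $b/2$. Dividing by $C_\lambda\ge1$ gives (7). The calculation is written out in Appendix A. ∎

Farid et al. also apply their bound to the FPR and FNR, and their appendix bounds two further costs. Theorem 1 covers these forms too.

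**Corollary 1 (Error Rates and Unnormalized Costs).** *Each of the following holds with probability at least $1-\delta$, for all $Q$, $\lambda$ and $\underline p_i$ as in Theorem 2:*

$$
\begin{aligned}
&\text{(a)}\quad \lambda\,\mathrm{FPR}(Q)+(1-\lambda)\,\mathrm{FNR}(Q)\le\hat C_S(Q)+C_\lambda R,\\
&\text{(b)}\quad \textstyle\sum_i\lambda_i\,m_i(Q)/\hat p_i\le\hat C_S(Q)+C_\lambda R,\\
&\text{(c)}\quad C_\lambda\tilde C(Q)\le(1+2b)\,\hat C_S(Q)+C_\lambda R.
\end{aligned}
$$

The proof is also in Appendix A.

**Remark.** Part (a) is the form used in the experiments of [1], and part (b) bounds the leftmost quantity in the final display of their proof. Neither needs the term $b$. Part (c) gives their intermediate inequality $C_\lambda\tilde C\le\hat C_S+R_\lambda$ whenever $\hat C_S\le1/2$, the condition under which they derive it.

**Comparison to Earlier Arguments.** The proof in [1] needs confidence events for the class proportions, a conversion of those events to multiplicative form, and a separate PAC-Bayes event that rests on Maurer's estimate. Theorem 2 uses the single event $W\le1/\delta$, whose probability is bounded above from first principles.

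The group-by-group approach, as presented in [6], also imports Maurer's estimate and adds a union bound. It controls the $e_i$, so reaching (3) from it would still require an estimate of the $p_i$. For the conditional rate of a rare class, it is usually numerically sharper than both [1] and Corollary 1(a).

## V. Conclusion

We have derived the class-conditional bound of [1] from one mixture of exponential moments and one covariance identity. The argument covers every posterior, allows the class weights and $\lambda$ to be chosen after seeing the data, and reduces both terms of the regularizer.

**Future work.** Hoeffding's lemma ignores the small variance of a rare class. It would be useful to have an equally short variance-sensitive version of Theorem 1 that still has no dependence on the number of classes.

## Appendix A: Proof of the Class-Conditional Bounds

*Proof of Theorem 2.* Work on the event of Theorem 1, where (6) holds, and suppress the argument $Q$. Let $\bar\rho=\sum_i\lambda_i\rho_i$. Since $1\le\rho_i\le1/\underline p_i$, we have $1\le\bar\rho\le C_\lambda$. Using $\lambda_0+\lambda_1=1$,

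$$
\sum_i\lambda_i\rho_i\hat e_i
=\bar\rho\,\hat C_S+\lambda_0\lambda_1(\rho_0-\rho_1)(\hat e_0-\hat e_1)
\le C_\lambda\hat C_S+\frac b2 .
$$

The inequality holds because $\lambda_0\lambda_1\le1/4$, $|\hat e_0-\hat e_1|\le1$, and $|\rho_0-\rho_1|\le2b$ by (2). (This covariance estimate is the two-point case of Grüss's inequality [14].) Substituting into (6) and dividing by $C_\lambda$ gives the first inequality of (7). The second follows from $C_\lambda\ge1$. ∎

*Proof of Corollary 1.* By (2), $\sum_i\lambda_i/\hat p_i\le C_\lambda$.

(a) Condition on the sequence of labels. The environments remain independent, and the conditional mean of $\hat m_i(f)$ is $\hat p_i\,e_i(f)$. Theorem 1 gives $\hat p_i\,(e_i(Q)-\hat e_i(Q))\le R$ for all $i$ and $Q$, with conditional probability at least $1-\delta$. Multiply by $\lambda_i/\hat p_i$ and sum. Averaging over label sequences removes the conditioning.

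(b) On the event of Theorem 1, multiply $m_i(Q)\le\hat m_i(Q)+R$ by $\lambda_i/\hat p_i$ and sum.

(c) Insert $\rho_i\le1+2b$ into (6). ∎

## Appendix B: Calculations for the Example

This appendix supports the discussion in Sec. IV-C and is not used in the proofs. Take $p_0=p_1=1/2$ and $\lambda=1$. Let $P=Q$ be the point mass at the predictor that always raises an alarm, so that $e_0=\hat e_0=\hat C_S=1$. Choose $\delta=2e^{-\sqrt N}$ and write $\eta=\sqrt{L/N}=N^{-1/4}$.

By Chebyshev's inequality, $|\hat p_i-1/2|\le N^{-1/3}=o(\eta)$ with probability tending to one. Either choice in (1) has $0\le\hat p_i-\underline p_i\le\frac{10}3\eta$, so $\underline p_i\to1/2$ on this event. It follows that

$$
\rho_0=1+\big(\tfrac{10}3+o(1)\big)\eta,\qquad
b=\big(\tfrac53+o(1)\big)\eta,\qquad
C_\lambda R=\big(\sqrt2+o(1)\big)\eta.
$$

Hence

$$
C_\lambda\tilde C-\hat C_S=\frac{p_0}{\hat p_0}\rho_0-1=\big(\tfrac{10}3+o(1)\big)\eta,
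\qquad
R_\lambda=\big(\tfrac53+\sqrt2+o(1)\big)\eta.
$$

Since $\sqrt2<5/3$, we have $C_\lambda\tilde C>\hat C_S+R_\lambda$ with probability tending to one. Thus $\tilde C$ cannot be replaced by $C_\lambda\tilde C$ in (3) for all posteriors.
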